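# A TWO-COLOR PROOF OF THE INFORMATION REQUIREMENTS FOR PROBABILISTIC INFERENCE

Claude

*Autonomous unpublished manuscript*

Shachter's procedure identifies, from the graph of an influence diagram, the data needed to evaluate a conditional probability. We give a short, self-contained proof that its output is both sufficient and necessary. The variables have finitely many outcomes, any of them may be deterministic, and the observation must have positive probability. Sufficiency holds for every model on the graph, and follows by canceling one factor. Necessity means that each selected item affects the answer in some model on the graph. We show this with a single model, having four outcomes per node, in which the nodes pass sets of two colors to their successors. The proof uses neither arc reversals nor d-separation.

*Subject classification:* Decision analysis: information requirements. Networks/graphs: inference in directed acyclic graphs.

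---

The graph of a probabilistic model is usually available before its numbers are. It is therefore useful to know which distributions must be assessed to answer a given question. The main theorem of Shachter (1988, Theorem 4) says that a simple search of the graph finds exactly these distributions, along with the outcome sets that they require. His proof rests on barren node removal, deterministic propagation and arc reversal, and it argues for minimality by comparing sequences of those operations.

Later proofs go through d-separation. Geiger, Verma and Pearl (1989) represent each distribution by a dummy parent, and then invoke the soundness and completeness of d-separation (Verma and Pearl 1988, Geiger and Pearl 1988). They added deterministic nodes in 1990. Shachter (1998) corrected their treatment of the required distributions in that case, and his Bayes-ball argument is the shortest that we know. It is short because it quotes the separation theorem, where the difficulty lies. The completeness proof of Geiger and Pearl chooses an extremal active path, connects its head-to-head nodes to the observations, shows by rerouting that the connections are disjoint, and evaluates a determinant for a Gaussian model on the resulting subgraph. Meek (1995) treats discrete variables. More recently, Di Guardia et al. (2026) give a direct graphical proof of soundness, and Zhang et al. (2026) characterize d-separation by the propagation of values through node functions.

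In this paper we bypass the separation theorem. We build one model on the whole graph, so there is no active path to select or untangle, and we check it by an induction that follows the search. Deterministic nodes need no separate construction.

Two ingredients are borrowed. Our sufficiency proof is the ancestral-set factorization of Lauritzen et al. (1990), with substitution for deterministic nodes as in Shachter (1991); see also Baker and Boult (1990). Copying values along arcs and comparing them at an observed node is a familiar way to create dependence. What we have not found elsewhere is the use of *unions* of colors, which lets all the arcs work at once, and the necessity proof that results. No outside result is assumed.

Section 1 illustrates the idea, and Section 2 defines the inference problem. Section 3 presents the procedure and states the theorem. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 contains conclusions.

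## 1. Influence Diagram Example

A clerk is weighing a parcel. The model has seven nodes.

| Node | Variable | Conditioned by | Role |
|---|---|---|---|
| 1 | Calibration Setting | none | observed |
| 2 | Scale Offset | 1 | deterministic |
| 3 | Weight of Contents | none | to be estimated |
| 4 | Weight of Packaging | none | |
| 5 | Reading | 2, 3, 4 | observed |
| 6 | Empty-Scale Reading | 2 | observed |
| 7 | Postage | 5 | |

The clerk needs distributions for nodes 2, 3, 4 and 5. At node 1 the observed outcome is enough. Nodes 6 and 7 can be ignored, the former because the offset is already determined by the setting.

To see why all four distributions matter, replace the weights by colors. Nodes 3 and 4 each choose red or blue with a fair coin. Unobserved nodes pass on all the colors they have. An observed node reveals only whether it has both colors, and we learn that no observed node does. Node 3 is then equally likely to be red or blue.

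Now introduce red at any one of nodes 2, 3, 4 and 5. It reaches node 5, so the observation rules out blue there, and node 3 must be red. Introducing red at node 1, 6 or 7 has no effect on the answer. We shall see that this experiment works in every diagram.

## 2. Probabilistic Inference

In this section we fix the notation, which follows Shachter (1988).

The graph is directed and acyclic. Its nodes $N=\{1,\dots,n\}$ are numbered so that every arc goes from a lower number to a higher one. Node $i$ has *conditional predecessors* $C(i)$ and *direct successors* $S(i)$, and for a set of nodes we take unions. We write $W(I)$ for the set of nodes with a directed path, possibly of length zero, into $I$. A set $F\subseteq N$ of nodes is *deterministic*, and the others are *probabilistic*.

We are also given arbitrary, possibly overlapping, sets $J,K\subseteq N$. The nodes in $K$ are *observed*. Let
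$$A=W(J\cup K),$$
and note that $C(A)\subseteq A$.

An *instance* of the inference problem supplies the following data.

- Each node $i$ has a finite outcome set $\Omega_i$ and a conditional distribution $\pi_i(x_i\mid x_{C(i)})$. For $i\in F$, this distribution makes $X_i$ a function of $X_{C(i)}$. The joint distribution is $\prod_{i\in N}\pi_i$.
- There is a real-valued function $f_0$ on $\Omega_J$.
- There is an observation $x_K$ with positive probability.

The *answer* is the conditional distribution of $f_0(X_J)$ given $X_K=x_K$.

A distribution $\pi_j$ is *needed* if two instances that differ only in $\pi_j$ can have different answers. This is a property of the graph, $F$, $J$ and $K$. As the original theorem also allows, particular numbers might make it possible to manage with less.

## 3. Computing the Required Sets

The procedure maintains a set $R$ of selected nodes, a set $Q$ of nodes that have been reached, and a set $G$ of nodes that are still treated as deterministic.

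```
DEFINE PROCEDURE N_π(J, K) TO BE
  G ← F;  Q ← J;  R ← ∅
  UNTIL K ⊇ Q DO
    BEGIN
      Choose a nonempty L ⊆ Q\K with L ⊆ G or L ∩ G = ∅
      IF L ⊆ G THEN M ← L
      ELSE BEGIN  M ← L ∪ (S(L) ∩ A);  G ← G\M  END
      Q ← (Q ∪ M ∪ (C(M)\R)) \ L
      R ← R ∪ M
    END
  RETURN (R)
```

Shachter's procedure is the special case that chooses $L=(Q\setminus K)\cap G$ when this set is nonempty, and $L=Q\setminus K$ otherwise. Our proof applies to any choices. In the example, his rule takes $L=\{3\}$, $\{2\}$ and $\{4\}$ in turn, and returns $\{2,3,4,5\}$.

**Lemma 1. (Search Invariants).** *The procedure terminates. At the start and after every pass through the loop,*
$$Q\cup R=J\cup R\cup C(R)\subseteq A, \tag{1}$$
$$S(i)\cap A\subseteq R\setminus G\quad\text{for every } i\in R\setminus(Q\cup G). \tag{2}$$

**Proof.** Both statements hold at the start. Since $L\subseteq M$, the effect of a pass on each side of the equality in (1) is to add $M\cup C(M)$, which is contained in $A$.

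For (2), suppose that $i\in R\setminus(Q\cup G)$ after a pass. If $i\in L$, then the ELSE branch was taken, so $S(i)\cap A\subseteq M\subseteq R\setminus G$. If $i\notin L$, then $i$ belonged neither to $M$ nor to the old $Q$, or it would be in $Q$ now. It was thus in $R\setminus(Q\cup G)$ before the pass, and its inclusion persists because $R\setminus G$ never shrinks.

The set $R$ grows in at most $n$ passes. In any other pass $M\subseteq R$, so $C(M)\setminus R\subseteq Q$ by (1). The nodes of $L$ then leave $Q$, and only successors of $L$ can enter. These are all numbered above $\min L$, so $\sum_{i\in Q}2^{-i}$ strictly decreases. This sum has finitely many possible values, so the procedure stops. ∎

Let $N_\pi$ be the set returned, and let
$$N_\Omega=J\cup N_\pi\cup C(N_\pi).$$
Since $Q\subseteq K$ at the end, (1) gives $N_\Omega\subseteq N_\pi\cup K$. Once $x_K$ is fixed, $f_0(x_J)$ and the product
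$$g=\prod_{i\in N_\pi}\pi_i(x_i\mid x_{C(i)})$$
are therefore functions of $x_{N_\pi\setminus K}$ alone.

**Theorem 1. (Sufficient and Necessary Information).** *Fix the acyclic graph, the sets $F$, $J$ and $K$, and any run of the procedure.*

**(a)** *In every instance,*
$$\Pr\{f_0(X_J)=t\mid X_K=x_K\}=\frac{\sum_{x_{N_\pi\setminus K}\,:\,f_0(x_J)=t}\;g}{\sum_{x_{N_\pi\setminus K}}g}. \tag{3}$$
*Thus, besides $f_0$, the answer uses only the distributions at $N_\pi$ and the outcome sets and observed values at $N_\Omega$.*

**(b)** *There is one instance, with four outcomes per node, such that for every $j\in N_\pi$ a change to $\pi_j$ alone produces an instance with a different answer.*

**(c)** *For every $k\in N_\Omega\setminus N_\pi$, a change to only $x_k$ and $\pi_k$ in that same instance produces an instance with a different answer.*

*In (b) and (c), the distributions at all probabilistic nodes can be taken strictly positive.*

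Parts (a) and (b) give Shachter's theorem. The needed distributions are exactly those at $N_\pi$, and the outcome sets that index these tables and $f_0$ are exactly those at $N_\Omega$. Part (c) shows that the remaining nodes of $N_\Omega$ do more than index tables. Because $\pi_k$ does not appear in (3), it is the observed outcome $x_k$ that changes the answer. We allow $\pi_k$ to change only so that the new outcome is possible.

## 4. Sufficiency

In this section $R=N_\pi$ and $G$ denote the final values in the procedure.

**Proof of Theorem 1(a).** Fix $x_K$, and partition $A\setminus K$ into
$$B=R\setminus(K\cup G),\qquad D=(R\cap G)\setminus K,\qquad E=A\setminus(R\cup K).$$
Since $Q\subseteq K$, statement (2) applies to every node of $B$. Hence no node of $A\setminus R$, and no node of $D$, has a conditional predecessor in $B$.

Sum the variables outside $A$ out of the joint distribution, from the highest number to the lowest. Each sum removes one factor, because $C(A)\subseteq A$. This leaves
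$$\Pr\{x_B,x_D,x_E,x_K\}=g(x_B,x_D)\,h(x_D,x_E),\qquad h=\prod_{i\in A\setminus R}\pi_i,$$
where $h$ does not involve $x_B$ by the preceding paragraph.

The nodes of $D$ are deterministic, and their conditional predecessors lie in $(R\cup K)\setminus B=D\cup K$. Evaluating their functions in increasing order gives a single vector $d$, determined by $x_K$. Their distributions are factors of $g$, so $g(x_B,x_D)=0$ unless $x_D=d$. It follows that, for all $x_B$ and $x_D$,
$$\Pr\{x_B,x_D,x_K\}=c\,g(x_B,x_D),\qquad c=\sum_{x_E}h(d,x_E).$$
Summing gives $c\sum g=\Pr\{x_K\}>0$. When we divide by this quantity, $c$ cancels and we obtain (3). ∎

## 5. Necessity

The proof of necessity rests on the following fact about colors, which involves no probabilities. We say that node $i$ *holds* the colors in a set $Y_i$.

**Lemma 2. (Two Colors).** *Suppose that the sets $Y_i\subseteq\{\mathrm{red},\mathrm{blue}\}$, $i\in N$, satisfy these conditions:*

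1. *$Y_p\subseteq Y_i$ whenever $p\in C(i)\setminus K$;*
2. *every unobserved probabilistic node holds a color;*
3. *no node of $K$ holds both colors.*

*If some node of $N_\pi$ holds red, then some node of $J\setminus K$ holds red.*

**Proof.** Assume that no node of $J\setminus K$ holds red. Then no node of $A$ holds both colors. Otherwise Condition 1 would carry both along a directed path to the first node in $J\cup K$, and no such node can hold both.

We claim that throughout the procedure,

> no node of $R\cup(Q\setminus K)$ holds red, and every node outside $G\cup K$ holds a color.

This is true at the start, by our assumption and Condition 2. Consider a pass. If $L\subseteq G$, then $M=L\subseteq Q\setminus K$, so no node of $M$ holds red. If $L\cap G=\varnothing$, then each node of $L$ holds a color and does not hold red, so it holds blue. By Condition 1, every node of $M$ holds blue. Hence $M$ can be removed from $G$, and since $M\subseteq A$, again no node of $M$ holds red.

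In either case, Condition 1 shows that no node of $C(M)\setminus K$ holds red. Every node that enters $R\cup(Q\setminus K)$ belongs to $M$ or to $C(M)\setminus K$, so the claim is preserved. At the end it shows that no node of $N_\pi$ holds red. ∎

**Proof of Theorem 1(b) and (c).** Let the outcomes at every node be the four subsets of $\{\mathrm{red},\mathrm{blue}\}$. Each unobserved probabilistic node tosses an independent fair coin to choose $T_i=\{\mathrm{red}\}$ or $T_i=\{\mathrm{blue}\}$. At all other nodes $T_i=\varnothing$. Define, in increasing order of $i$,
$$Y_i=T_i\cup\bigcup_{p\in C(i)}X_p,\qquad
X_i=\begin{cases}\varnothing&\text{if } i\in K \text{ and } |Y_i|\le 1,\\ Y_i&\text{otherwise.}\end{cases}$$
These rules specify the distributions $\pi_i$, and they are deterministic at the nodes of $F$. We observe $x_i=\varnothing$ for every $i\in K$. Let $f_0(x_J)$ be 1 if some $x_i$ with $i\in J$ contains red, and 0 otherwise.

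Conditions 1 and 2 of Lemma 2 always hold, and the observation is precisely Condition 3. If all the coins come up blue, the observation occurs and $f_0=0$. Therefore this is an instance, and in it
$$\Pr\{f_0(X_J)=1\mid X_K=x_K\}<1.$$

Now make one of the following changes.

- For (b), add red to $T_j$. This alters only $\pi_j$.
- For (c), recall that $k\in K$. Let node $k$ take the value $\{\mathrm{red}\}$ in place of $\varnothing$ when $|Y_k|\le1$, and observe $x_k=\{\mathrm{red}\}$. This alters only $\pi_k$ and $x_k$.

After either change, deterministic nodes remain deterministic, Conditions 1 and 2 still hold, and the observation is still precisely Condition 3. It has positive probability, since it occurs when all the coins come up red.

Suppose that the observation occurs. In (b), the node $j\in N_\pi$ holds red. In (c), either $k\in J$, so that $f_0=1$ at once, or $k\in C(N_\pi)$, so that a node of $N_\pi$ holds red. Whenever a node of $N_\pi$ holds red, Lemma 2 gives $f_0=1$. In every case, then,
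$$\Pr\{f_0(X_J)=1\mid X_K=x_K\}=1,$$
and the answer has changed.

For strict positivity, replace $\pi_i$ by $(1-\varepsilon)\pi_i+\varepsilon/4$ at every probabilistic node, in each of these finitely many instances. Each conditional probability is a ratio of polynomials in $\varepsilon$ whose denominator is positive at zero. The answers therefore remain different for small $\varepsilon>0$. ∎

The original proof relies on the order of reductions being immaterial. Here the corresponding fact about the procedure is a consequence of the theorem.

**Corollary 1. (Order of the Search).** *The sets $N_\pi$ and $N_\Omega$ do not depend on the choices of $L$.*

**Proof.** By (a) and (b), every run returns the set of nodes whose distributions are needed. ∎

We also recover Corollary 5 of Shachter (1988).

**Corollary 2. (Conditional Independence).** *In every instance, $X_J$ and $X_{K\setminus N_\Omega}$ are conditionally independent given $X_{K\cap N_\Omega}$.*

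**Proof.** Apply (3) with $f_0$ the indicator of an outcome of $X_J$. The right side depends on $x_K$ only through $x_{K\cap N_\Omega}$. ∎

## 6. Conclusions

The information requirements for inference follow from three short arguments: two invariants of the search, the cancellation of a constant, and an induction on colors. The last of these replaces the dummy parents, the path rerouting and the separation theorem of the earlier proofs. It also supplies one explicit model in which every selected distribution matters.

Like the original theorem, our necessity statement concerns a graph whose outcome sets and function $f_0$ are not yet specified, and the construction chooses them. We make no claim of necessity for outcome sets prescribed in advance, and we have not treated diagrams with decisions. It would be interesting to find an equally direct construction in which all the variables are binary.

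## References

BAKER, M., AND T. E. BOULT. 1990. Pruning Bayesian Networks for Efficient Computation. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*. arXiv:1304.1112.

DI GUARDIA, R., T. EHRHARD, J. EVRARD AND C. FAGGIAN. 2026. Bayesian Networks and Proof-Nets: The Proof-Theory of Bayesian Inference. arXiv:2602.04045.

GEIGER, D., AND J. PEARL. 1988. On the Logic of Causal Models. In *Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence*, 136–147. arXiv:1304.2355.

GEIGER, D., T. VERMA AND J. PEARL. 1989. d-Separation: From Theorems to Algorithms. In *Proceedings of the Fifth Workshop on Uncertainty in Artificial Intelligence*, 118–125. arXiv:1304.1505.

GEIGER, D., T. VERMA AND J. PEARL. 1990. Identifying Independence in Bayesian Networks. *Networks* **20**, 507–534.

LAURITZEN, S. L., A. P. DAWID, B. N. LARSEN AND H.-G. LEIMER. 1990. Independence Properties of Directed Markov Fields. *Networks* **20**, 491–505.

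MEEK, C. 1995. Strong Completeness and Faithfulness in Bayesian Networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.4973.

SHACHTER, R. D. 1988. Probabilistic Inference and Influence Diagrams. *Opns. Res.* **36**, 589–604.

SHACHTER, R. D. 1991. A Graph-Based Inference Method for Conditional Independence. In *Proceedings of the Seventh Conference on Uncertainty in Artificial Intelligence*, 353–360. arXiv:1303.5749.

SHACHTER, R. D. 1998. Bayes-Ball: The Rational Pastime (for Determining Irrelevance and Requisite Information in Belief Networks and Influence Diagrams). In *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.7412.

VERMA, T., AND J. PEARL. 1988. Causal Networks: Semantics and Expressiveness. In *Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence*, 352–359. arXiv:1304.2379.

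ZHANG, A., Q. LUO, L. BIELICKE, E. JUN AND A. CHLIPALA. 2026. Causality and Semantic Separation. *Proc. ACM Program. Lang.* **10** (PLDI), Article 196. arXiv:2604.22041.
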